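# A Sharp Limit on the Lipschitz Constant Admissible under Static Output Feedback for Randomly Perturbed Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a Lipschitz constant any static output feedback gain can admit in discrete time. The plant has $n$ states, $m$ inputs and $p$ outputs, with $m,p\le n^{1-\beta}$ for a fixed $\beta>0$. Its matrices are nominal ones plus a polynomially small Gaussian perturbation, which the designer knows exactly. Suppose that all singular values of the nominal state matrix are at least $\sigma>1$. Then, with probability tending to one, no gain admits a Lipschitz constant above $\sigma^{-(1-o(1))n^2/(mp)}$. This exponent, including its leading constant, is attained by a real gain when $mp\ge n^{1+\beta}$ and the nominal state matrix is $\sigma$ times an orthogonal matrix with evenly spread eigenvalues. For these plants the same gain attains the optimal exponent of the $H_\infty$ level and tolerates time-varying parametric uncertainty.

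## I. Introduction

Abbaszadeh and Marquez [1] design static output feedback (SOF) gains through linear matrix inequalities in which the admissible Lipschitz constant and the disturbance attenuation level are optimized together. Their conditions are only sufficient, and SOF stabilization is NP-hard [2]. It is therefore natural to ask what the best gain could deliver, regardless of the effort needed to find it.

Earlier work treats existence and conditioning separately. Wang [3] proved that real SOF assigns the poles of a generic plant when $mp>n$, and Rosenthal, Schumacher and Willems [4] gave an elementary proof. These results provide no robustness margin. The conditioning of pole placement [5] and the control energy [6] have been estimated for state feedback. For output feedback, the classical limitation is the Bode integral [7]. If all eigenvalues have modulus $\sigma>1$, it forces a sensitivity peak of at least $\sigma^{n/\min(m,p)}$. That bound also holds for dynamic controllers, so it does not measure the cost of a static one.

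We show that, for randomly perturbed plants with $m,p\le n^{1-\beta}$, a static gain must pay the larger exponent
$$d=\frac nm\cdot\frac np .$$
The limitation holds for every nominal choice of actuators and sensors. For expanding rotations with evenly spread eigenvalues and $mp\ge n^{1+\beta}$, we construct a gain that matches it up to a factor $1+o(1)$ in the exponent. On this class, no design method can improve the leading term.

The perturbation model is that of smoothed analysis [8], and we use the distance to ill-posedness in the spirit of [9]. The limitation uses maximum-volume column selection, as in [10]. The construction perturbs a degenerate compensator, an idea due to Wang and developed in [4]. It ends with a form of Arnold's deformation of a Jordan block [11]. Random block Krylov matrices were studied in [12]. We need a subexponential bound for them, and obtain it by counting integer polynomials of bounded height, a problem considered in [13].

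Section II states the problem. Section III proves the limitation and Section IV constructs the gain. Section V derives the optimal robustness, and Section VI gives an example.

## II. Preliminaries and Problem Statement

Consider the class of [1], with the disturbance acting on every state and the state as controlled output:
$$x(t+1)=(A+\Delta A(t))x(t)+\Phi(x,u)+Bu(t)+w(t),$$
$$y(t)=(C+\Delta C(t))x(t),\qquad u(t)=Ky(t).$$
Here $\Phi(0,u)=0$, and $\Phi$ is $\gamma$-Lipschitz in $x$, uniformly in $u$. A real gain $K$ *admits* $\gamma$ if the origin is globally asymptotically stable for every such $\Phi$ when $\Delta A$, $\Delta C$ and $w$ vanish.

Let $\gamma^*$ be the supremum of the admitted constants over all $K$. Let $\mu^*$ be the infimum of $\|(zI-A-BKC)^{-1}\|_\infty$ over stabilizing $K$. If no gain stabilizes, set $\gamma^*=0$ and $\mu^*=\infty$.

Fix $\sigma>1$, $0<\beta<1$ and $\kappa\ge2$. Throughout, $m,p\le n^{1-\beta}$ and
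$$(A,B,C)=(A_0,B_0,C_0)+n^{-\kappa}(G_A,G_B,G_C). \tag{1}$$
The nominal matrices are real with norms at most $n^\kappa$. The entries of $G_A,G_B,G_C$ are independent standard Gaussians. The gain may depend on the realized $(A,B,C)$.

**Lemma 1 [14].** *If $f\neq0$ is a real polynomial of degree at most $j$ and $g$ is a standard Gaussian vector, then $\Pr\{|f(g)|\le t^j(\mathbb Ef(g)^2)^{1/2}\}=O(jt)$, with an absolute constant.*

**Lemma 2 [15].** *On an irreducible complex affine variety of dimension $e$ and degree $\delta$, the polynomials of degree at most $D$ span a space of dimension at most $\delta\binom{D+e}{e}$.*

**Lemma 3 [16].** *If a simple eigenvalue of $T$ has a spectral projector of norm $s>1$, then some complex matrix within $\|T\|/\sqrt{s^2-1}$ of $T$ has a multiple eigenvalue.*

**Lemma 4.** *Let $P\ne0$ be a complex polynomial of degree at most $D$ in $M$ variables, and let $x$ be a real Gaussian vector with any mean and covariance $\nu^2I$. The probability that $P$ has a complex zero within distance $\eta$ of $x$ is $O(D^3\sqrt M\,\eta/\nu)$.*

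**Proof:** Expand $P(x+\cdot)=P(x)+\sum_{j\geq1}P_j$ into homogeneous parts. If $P(x+v)=0$ and $\|v\|\le\eta$, then $|P_j(v)|\ge2^{-j}|P(x)|$ for some $j$. The coefficient vector of $P_j$ then has norm at least $(2\eta)^{-j}|P(x)|$.

Let $g$ be an independent standard Gaussian vector. By the Hermite expansion, $(\mathbb E|P_j(g)|^2)^{1/2}$ is at least that norm. Apply Lemma 1 to the real or imaginary part of $P_j$. With conditional probability at least $1/2$,
$$|P_j(g)|\ge (O(D\eta))^{-j}|P(x)|.$$
By Vieta's formulas, $t\mapsto P(x+tg)$ then has a root of modulus at most $\varrho=O(D^2\eta)$.

Now condition instead on $g$ and on the component of $x$ orthogonal to $g$. Such a root requires the remaining coordinate of $x$ to lie within $\varrho\|g\|$ of one of at most $D$ fixed complex numbers. This has probability $O(D\varrho\|g\|/\nu)$. Averaging over $g$ proves the claim. ∎

### A. Notation

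Matrix norms are spectral, $s_i(\cdot)$ is the $i$th largest singular value, and ${}^+$ denotes the pseudoinverse. The norm of a polynomial is the Euclidean norm of its coefficients. We write *w.h.p.* for "with probability tending to one as $n\to\infty$".

A quantity is *polynomial* if its norm is at most $n^{O(1)}$, and *moderate* if its norm is at most $e^{o(d)}$. Since $d\ge n^{2\beta}$, polynomial quantities are moderate.

## III. A Limit on the Admissible Lipschitz Constant

We show that a robustly stable closed loop lies extremely close to a matrix with large eigenspaces. The $mp$ entries of the gain are too few to arrange this.

**Lemma 5.** *If $X$ is real and $X+\Delta$ is Schur stable for every real $\Delta$ with $\|\Delta\|\le\gamma$, then $\|X^j\|\le e(j+2)/\gamma$ for $j\ge1$.*

**Proof:** For real unit vectors $u,v$, put $f(z)=\gamma z\,v^T(I-zX)^{-1}u$ on $|z|<1$. Stability of $X+\theta\gamma uv^T$ gives $\theta f(z)\ne1$ for all $\theta\in[-1,1]$. Thus $f$ omits the rays $(-\infty,-1]$ and $[1,\infty)$.

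It follows that $f=2\phi/(1+\phi^2)$ for an analytic self-map $\phi$ of the disc with $\phi(0)=0$. By the Schwarz lemma, $|f(z)|\le2|z|/(1-|z|^2)$. Cauchy's estimate on $|z|^2=j/(j+2)$ gives $\gamma|v^TX^ju|\le e(j+2)$. ∎

For $\rho>0$, define
$$\mathcal Z=\{X\in\mathbb C^{n\times n}:\ \dim\ker(X^J-\rho^JI)\ge\ell\}.$$

**Lemma 6.** *Suppose that $\|X^J\|\le\rho^J/2$, and that $s_\ell(X^a)\ge\Lambda\rho^a$ for some $a<J$. Then $X+\Delta\in\mathcal Z$ for a complex $\Delta$ with $\|\Delta\|\le2\rho n^{3/2}/\Lambda$.*

**Proof:** Let $z_1,\dots,z_J$ be the roots of $z^J=\rho^J$. Put $R_j=(z_jI-X)^{-1}$ and $R=[R_1,\dots,R_J]$. Summation over roots of unity gives
$$\frac1J\sum_jz_j^{a+1}R_j=(I-\rho^{-J}X^J)^{-1}X^a.$$
Hence $s_\ell(R)\ge2\Lambda\sqrt J/(3\rho)$.

Let $W$ consist of $\ell$ columns of $R$ spanning the largest volume. Given any subspace of dimension $\ell-1$, some column of $R$ is at distance at least $s_\ell(R)/\sqrt{nJ}$ from it. By maximality, each column of $W$ is at least this far from the span of the others. Therefore $\|W^+\|\le3\rho n/(2\Lambda)$.

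We have $XW=W\Theta-E$, where $\Theta$ is diagonal with entries among the $z_j$ and the columns of $E$ are unit vectors. Take $\Delta=EW^+$, so that $(X+\Delta)W=W\Theta$. ∎

**Theorem 1.** *In the model (1), suppose that one of the following holds:*

*(i) all singular values of $A_0$ are at least $\sigma$, and $n_u=n$;*

*(ii) $A_0$ is normal and has $n_u\ge\beta n$ eigenvalues of modulus at least $\sigma$.*

*Then w.h.p.*
$$\gamma^*\le\sigma^{-(1-o(1))\,n_u^2/(mp)}.$$
*This remains true if $\Phi$ is restricted to constant real linear maps of $x$.*

**Proof:** Fix $0<\epsilon<1/2$, and set
$$\rho=\sigma^{1-2\epsilon},\quad a=\lceil\log^2n\rceil,\quad \ell=n_u-a\min(m,p),\quad b=\lceil(1+\epsilon)mp\rceil,\quad J=\lfloor\ell^2/b\rfloor .$$
Then $\ell\sim n_u$ and $a<J\le n^2$ for large $n$. W.h.p. $\delta:=\|A-A_0\|=O(n^{-3/2})$.

*Expansion.* We claim that $\|A^ax\|\ge\sigma^{(1-\epsilon)a}\|x\|$ on a subspace of dimension at least $n_u$. This is clear in case (i).

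In case (ii), choose an interval $(\rho_1,\rho_2)\subset(\sigma^{1-\epsilon},\sigma)$ of length $\Omega(1/n)$ that contains no eigenvalue modulus of $A_0$. Split $x=x_++x_-$ along the spectral subspaces above and below this gap. If $\|x_-\|\le\|x_+\|$, then
$$\|(Ax)_+\|\ge(\rho_2-2\delta)\|x_+\|,\qquad \|(Ax)_-\|\le(\rho_1+2\delta)\|x_+\|.$$
This cone is therefore invariant, and the claim holds on $\{x_-=0\}$.

For every $K$, the closed loop $X=A+BKC$ satisfies $\operatorname{rank}(X^a-A^a)\le a\min(m,p)$. Consequently
$$s_\ell(X^a)\ge\sigma^{\epsilon a}\rho^a. \tag{2}$$

*Elimination of the gain.* A matrix in $\mathcal Z$ acts as $z_jI$ on independent subspaces of some dimensions $\ell_j$ with $\sum\ell_j=\ell$. These subspaces depend on $\sum\ell_j(n-\ell_j)$ parameters and impose $n\ell$ independent linear conditions. Hence
$$\operatorname{codim}\mathcal Z\ge\min\sum_j\ell_j^2\ge\ell^2/J\ge b.$$
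The set $\mathcal Z$ is defined by minors of degree at most $nJ\le n^3$. Thus $b$ generic linear combinations of these minors define a set $\mathcal Z'\supset\mathcal Z$ of pure codimension $b$. By Bézout's inequality, its degree is at most $n^{3b}$.

Condition on $B,C$, and let $\mathcal L=\{BKC:K\in\mathbb C^{m\times p}\}$. The polynomials of degree at most $D$ that are invariant under translation by $\mathcal L$ form a space of dimension at least $\binom{D+n^2-mp}{D}$. By Lemma 2, their restrictions to $\mathcal Z'$ span at most $n^{3b}\binom{D+n^2-b}{D}$ dimensions.

For $D=\lceil n^{5+3/\epsilon}\rceil$, the ratio of the two binomial coefficients exceeds $(D/n^2)^{b-mp}\ge n^{3b}$. So a nonzero polynomial of degree at most $D$ vanishes on $\mathcal Z+\mathcal L$. Lemma 4 now shows that w.h.p.
$$\operatorname{dist}(A,\mathcal Z+\mathcal L)\ge n^{-O(1/\epsilon)}. \tag{3}$$

*Conclusion.* Suppose some gain had $\|X^J\|\le\rho^J/2$. By (2) and Lemma 6, the distance in (3) would be at most $2\rho n^{3/2}\sigma^{-\epsilon\log^2n}$, a contradiction. Lemma 5 therefore gives $\gamma^*\le2e(J+2)\rho^{-J}$. Since $\epsilon$ is arbitrary, the theorem follows when $mp\to\infty$.

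For bounded $mp$, the rounding in $b$ needs care. Use $J=\lfloor\ell^2/((1+\epsilon)mp)\rfloor$ instead. The codimension is an integer, so it is still at least $b$, and the proof is unchanged. ∎

**Remark 1.** No bound on $\|K\|$ is used, so high gain does not avoid the limitation.

## IV. Static Output Feedback Attaining the Limit

**Assumption 1.** We have $mp\ge n^{1+\beta}$ and $A_0=\sigma Q$. The matrix $Q$ is orthogonal, and its eigenvalues can be matched one-to-one with the $n$th roots of unity at distances at most $n^{-\beta}$.

**Theorem 2.** *In the model (1), under Assumption 1, w.h.p. there are a real moderate gain $K$ and an integer $J=(1+o(1))d$ such that*
$$(A+BKC)^J=0,\qquad \|(A+BKC)^j\|\le e^{o(d)}\sigma^j\quad\text{for all } j\ge0.$$

The gain will turn part of the plant into a delay line and use it as the memory of a deadbeat controller for the rest. The proof occupies this section.

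Dividing $A,B,C$ by $\sigma$ and rescaling $K$, we may take $\sigma=1$. By transposition we may take $m\ge p$. W.h.p. $\|A-Q\|\le n^{-\beta}$ and $B,C$ are polynomial. Write $\mathcal C_j(F,G)=[G,FG,\dots,F^{j-1}G]$.

**Lemma 7.** *Let $F,G$ be real, let $F$, $G$ and $1/\eta$ be polynomial, and let $k\le n$.*

*(a) If $\mathcal C_{j+1}(F',G)$ has full rank whenever $\|F'-F\|\le\eta$, then $\|\mathcal C_{j+1}^+\|\le n^{O(1)}\|\mathcal C_j^+\|$.*

*(b) Suppose that $\mathcal C_k(F,G')$ is injective for all complex $G'$ with $\|G'-G\|\le\eta$. If real vectors satisfy $\sum_{j=0}^kF^{k-j}Gu_j=0$ and $\|u_0\|=1$, then $\|u_j\|\le n^{O(j)}$.*

**Proof:** (a) Let $P_j$ be the orthogonal projector onto $\mathcal K_j=\operatorname{im}\mathcal C_j$. Take a unit vector $y\in\mathcal K_{j+1}\ominus\mathcal K_j$. The matrix $F'=F-yy^TFP_j$ agrees with $F$ on $\mathcal K_{j-1}$, and $\mathcal C_{j+1}(F',G)$ has image in $\mathcal K_{j+1}\cap y^\perp$. Hence $\|y^TFP_j\|\ge\eta$.

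Every $x\in\mathcal K_{j+1}$ is therefore of the form $Fx'+x''$ with $x',x''\in\mathcal K_j$ and $\|x'\|\le\|x\|/\eta$. This proves (a).

(b) Put $u(z)=\sum u_jz^{k-j}$. Take a real $v$ with $v^Tu_0=1$ and $\|v\|\le2$, and let $z_0\ne0$ be a root of the monic polynomial $v^Tu(z)$. With $E=u_0v^T/z_0$, we have $u=(I-zE)\tilde u$, where
$$\tilde u=(I-u_0v^T)u+u_0\frac{v^Tu}{1-z/z_0}$$
is a nonzero polynomial of degree less than $k$.

Thus $\mathcal C_k(F,G-FGE)$ is not injective, which forces $|z_0|\le2\|FG\|/\eta$. Vieta's formulas give $|v^Tu_j|\le n^{O(j)}$. Apply this to $v=u_0$ and to $v=u_0+v'$ for all unit vectors $v'\perp u_0$. ∎

### A. A delay line inside the plant

Set
$$k=\Big\lceil\frac n{m-\lceil mp/n\rceil}\Big\rceil,\qquad m'=\lfloor n/k\rfloor,\qquad r=\Big\lfloor\frac p{k+2}\Big\rfloor,$$
$$r_*=n\bmod r,\qquad q=kr+r_*,\qquad N=n-q,\qquad h=N/r.$$
Then $k\sim n/m$, $r\sim mp/n$, and $h\sim d$ is an integer. For large $n$,
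$$q+r\le p,\qquad m'+r_*\le m,\qquad km'\le n\le(k+1)m'-r.$$
The last inequality uses $n-km'<k$ and $k+r=o(m)$. Since $k=O(dn^{-\beta})$, any bound $n^{O(k)}$ is moderate.

Let $B'$ be the first $m'$ columns of $B$, and $B_*$ the next $r_*$. Apply Lemma 4 to the determinant of the first $n$ columns of $\mathcal C_{k+1}(A,B')$, which is a nonzero polynomial. W.h.p. it has no zero within an inverse polynomial distance. In particular $B'^+$ is polynomial. By Lemma 7(a), $\mathcal C_k^+$ and $\mathcal C_{k+1}^+$ are moderate.

Express the last $r$ columns of $\mathcal C_{k+1}$ through its first $n$ columns. This gives $m'\times r$ matrices $U_j$ with
$$\sum_{j=0}^kA^{k-j}B'U_j=0,\qquad \operatorname{rank}U_0=r.$$
After a common right multiplication, $U_0$ has orthonormal columns. Then $\|U_j\|\le n^{O(j)}$ by Lemma 7(b). Define
$$X_0=0,\qquad X_{j+1}=AX_j+B'U_j,\qquad X_*=-A^{-1}B_*,\qquad \mathbf X=[X_1,\dots,X_k,X_*].$$
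Note that $X_{k+1}=0$. The block $X_*$ serves only to make $N$ divisible by $r$.

Both $\mathbf X$ and a left inverse of it are moderate. Indeed, $[X_1,\dots,X_k]$ is $\mathcal C_k$ times a block triangular Toeplitz matrix with blocks $U_0,U_1,\dots$. Back substitution gives that matrix a left inverse of norm $n^{O(k)}$. Next, given $(A,B')$, apply Lemma 4 to a nonzero maximal minor of $\mathbf X$ as a polynomial in $B_*$. W.h.p. the component of $X_*$ orthogonal to the other columns has a polynomial left inverse.

Let $C_1$ be the first $q$ rows of $C$, and $C_2$ the next $r$. Let $V$ and $Z$ be orthonormal bases of $\operatorname{im}\mathbf X$ and $\ker C_1$. By Lemma 4, $(C_1V)^{-1}$ is polynomial w.h.p. So is the projector $\Pi=V(C_1V)^{-1}C_1$. Put
$$T=Z^T(I-\Pi)AZ,\qquad \tilde B=Z^T(I-\Pi)B,\qquad c=C_2Z.$$

Write $x=\mathbf X\zeta+Z\xi$, where $\zeta=(\zeta_1,\dots,\zeta_k,\zeta_*)$. The signals
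$$\zeta=(C_1\mathbf X)^{-1}C_1x,\qquad c\xi=C_2x-C_2\mathbf X\zeta \tag{4}$$
are measured. Introduce new inputs $\zeta_0$ and $\tilde u$ through
$$Bu=B'\sum_{j=0}^kU_j\zeta_j+B_*\zeta_*+B\tilde u.$$
The linear plant becomes
$$\zeta_j(t+1)=\zeta_{j-1}+M_j\xi+M_j'\tilde u\quad(1\le j\le k),\qquad \xi(t+1)=T\xi+\tilde B\tilde u, \tag{5}$$
together with $\zeta_*(t+1)=M_*\xi+M_*'\tilde u$. All these coefficients are moderate. The original plant reaches any unit state in $k+1$ steps with moderate inputs and states. Hence $\mathcal C_{k+1}(T,\tilde B)$ has a moderate right inverse.

### B. Conditioning of the remaining dynamics

Let $\mathcal O_j=[c;cT;\dots;cT^{j-1}]$, so that $\mathcal O_h$ is square. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $T$, and put $\tau=n^{-\beta/3}$. Call $\lambda_i$ an *outlier* if $|\lambda_i|>e^\tau$, and *regular* otherwise.

**Lemma 8.** *W.h.p. the following hold, for some $\eta\le1$ with $1/\eta$ polynomial.*

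*(a) $\mathcal O_h$ stays invertible when $T$ is perturbed by at most $\eta$. The eigenvalues of $T$ are $\eta$-separated, and their spectral projectors are polynomial.*

*(b) There are at most $\tau N$ outliers.*

*(c) For every $\alpha\in\mathbb C$, with $\lambda_{i(\alpha)}$ a nearest eigenvalue,*
$$\prod_{i\ne i(\alpha)}\frac{|\alpha-\lambda_i|}{\max(1,|\alpha|)}\ge e^{-\tau N}.$$

**Proof:** (a) By Cramer's rule, $\Pi$ is a rational function of $(A,B,C)$ of polynomial degree. So are the discriminant of $T$ and $\det\mathcal O_h$, when computed in a rational basis of $\ker C_1$.

Replacing $A$ by $A+ZEZ^T(I-\Pi)$ does not change its action on $\operatorname{im}\mathbf X$. Wherever the rational formulas are defined, this replacement keeps $\Pi$ and $c$ and changes $T$ to $T+E$. Since $E$ is arbitrary and $c$ has full row rank, neither rational function vanishes identically.

Apply Lemma 4 to the product of their numerators and all denominators that occur. For every complex $E$ in a ball of inverse polynomial radius, $T+E$ has simple spectrum and its matrix $\mathcal O_h$ is invertible. Separation follows by changing one diagonal entry of a Schur form. Lemma 3 bounds the projectors.

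(b) The matrix $T$ differs from $Z^TAZ$ by a polynomial matrix of rank at most $q$. Weyl's product inequality gives
$$\prod_i\max(1,|\lambda_i|)\le n^{O(q)}(1+n^{-\beta})^n\le e^{\tau^2N}.$$

(c) First suppose that $\alpha$ is at distance at least $\eta/n$ from the spectrum. By (a), all singular values of $(\alpha I-T)/\max(1,|\alpha|)$ are at least $n^{-O(1)}$. By interlacing, $s_i(\alpha I-T)\ge s_{i+3q}(\alpha I-A)$.

The singular values of $\alpha I-A$ are within $2n^{-\beta}$ of the numbers $|\alpha-e^{2\pi\mathrm ij/n}|$. Only $O(n^{1-\beta/2})$ of these numbers are below $n^{-\beta/2}$. Compare the sum of the logarithms of the others with the integral of $\log|\alpha-e^{\mathrm i\theta}|$, whose mean is $\log^+|\alpha|$. This gives
$$\log|\det(\alpha I-T)|\ge N\log^+|\alpha|-O(n^{1-\beta/2}\log n).$$
Dropping one normalized factor costs $O(\log n)$, which proves (c) in this case.

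If $\alpha$ is closer to an eigenvalue, move it to distance $\eta/n$ from that eigenvalue. Each factor in (c) changes by a ratio $1+O(1/n)$. ∎

The next estimate determines the leading constant, because a loss of $e^{O(d)}$ here would change it.

**Lemma 9.** *W.h.p. $\mathcal O_h^{-1}$ is moderate.*

**Proof:** Condition on $(A,B,C_1)$, with $T$ having the spectral properties of Lemma 8. The entries of $c$ are then independent Gaussians of inverse polynomial variance. Let $v_i$ be unit eigenvectors of $T$, real or chosen in conjugate pairs, and put $c_i=cv_i$. For a row polynomial $a(z)=\sum a_jz^j$ with $r$ components, define
$$\Gamma a=\sum_ja_jcT^j,\qquad\text{so that}\qquad(\Gamma a)v_i=a(\lambda_i)c_i.$$

Set $\epsilon=\log^{-2}n$ and $D=\lfloor(1-\epsilon)h\rfloor$. It suffices to prove $\|\mathcal O_D^+\|\le e^{\epsilon h}$. Lemmas 7(a) and 8(a) then add a factor $n^{O(h-D)}=e^{o(d)}$.

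If this bound fails, some real $a$ of degree less than $D$ has $\|a\|=e^{\epsilon h}$ and $\|\Gamma a\|\le1$. Rounding its coefficients gives an integer polynomial row with
$$\tfrac12e^{\epsilon h}\le\|a\|\le2e^{\epsilon h},\qquad |a(\lambda_i)c_i|\le n^{O(1)}e^{\tau h}\ \text{ at all regular }\lambda_i. \tag{6}$$
We exclude (6) by a union bound. Define the height of a scalar polynomial by
$$H(f)=\frac1{2\pi}\int_0^{2\pi}\log^+|f(e^{\mathrm i\theta})|\,d\theta.$$
Let $H(a)$ be the largest height of a component of $a$. Under (6), $H(a)\le h$.

*The height is large.* By Parseval's identity, some component has modulus at least $e^{\epsilon h/3}$ at a point of the circle $|z|=e^{-\epsilon/2}$. The function $\log^+|f|$ is subharmonic, and the Poisson kernel at that point is at most $5/\epsilon$. Hence $H(a)\ge\epsilon^2h/15$.

*Few polynomials have a given height.* Let $f$ be an integer polynomial of degree less than $D$ with $H(f)\le H\le n$. Summing the Poisson kernels at the $D$ roots of $z^D=1/n$ gives
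$$\sum_{z^D=1/n}\log^+|f(z)|\le\frac{n+1}{n-1}DH.$$
By Parseval's identity, two distinct integer polynomials differ by at least $1/n$ at one of these roots. So $f$ is determined by its values there, rounded to a grid of mesh $1/(2n)$.

There are $n^{O(D)}$ choices for the integers $\lceil\log^+|f(z)|\rceil$. Given these, each real root contributes one real coordinate and each conjugate pair contributes two. The number of such $f$ is therefore at most $\exp(DH+O(D\log n))$.

*Each polynomial is unlikely to satisfy (6).* Let $f$ be a component with $H(f)=H(a)$. The mean of $\log|f-\omega|$ over $|\omega|=1$ is $\log^+|f|$. Hence some $f-\omega=f_0\prod_\alpha(z-\alpha)$ with $|\omega|=1$ satisfies
$$\log|f_0|+\sum_\alpha\log^+|\alpha|\ge H(a).$$
Discard the outliers and the eigenvalue nearest to each root $\alpha$. At most $\tau N+h=O(\tau N)$ eigenvalues are discarded. Each factor in Lemma 8(c) is polynomial, so discarding them costs $O(\tau N\log n)$ per root. Sum over the roots and use $\log^+|f|\ge\log|f-\omega|-\log2$. This yields
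$$\sum_{\lambda_i\text{ regular}}\log^+|f(\lambda_i)|\ge NH(a)-O(\tau Nh\log n). \tag{7}$$

Now condition on all rows of $c$ except the row $g$ that multiplies $f$. By Lemma 8(a), the $N$ real coordinates of $(gv_i)_i$ have joint density at most $n^{O(N)}$. On the event that $c$ is polynomial, each $gv_i$ is polynomial. Moreover, (6) confines each regular $gv_i$ to a fixed disc or interval of radius $n^{O(1)}e^{\tau h}/\max(1,|f(\lambda_i)|)$. By (7), the probability of this is at most
$$\exp\big(-NH(a)+O(\tau Nh\log n)\big).$$

Finally, sum over $a$, grouped by $\lceil H(a)\rceil$. Since $rD\le(1-\epsilon)N$, the total is at most
$$n\exp\big(-\epsilon^3Nh/15+O(\tau Nh\log n)\big)\to0.\qquad∎$$

**Lemma 10.** *W.h.p. there are real matrices $S$ and $L_0$, with $S$, $S^{-1}$ and $L_0$ moderate, such that $cS=[0,\dots,0,I_r]$ and $S^{-1}(T+L_0c)S$ is the lower block shift with $h$ blocks.*

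**Proof:** We first interpolate at the outliers. Put $b=\lceil\tau h\rceil$, and fix an outlier $\lambda_i$. By counting dimensions, there is a nonzero complex row polynomial $a=\sum_{l\le b}a_l(z-\lambda_i)^l$ with $a(\lambda_j)c_j=0$ at all outliers other than $\lambda_i,\bar\lambda_i$. Choose it as a function of those $c_j$ only.

For $0<\theta\le\eta/2$, take an index $l_0$ maximizing $\|a_l\|\theta^l$, and set
$$f_i(z)=\|a_{l_0}\|^{-1}\sum_{l\ge l_0}a_l(z-\lambda_i)^{l-l_0}.$$
Then $\|f_i(\lambda_i)\|=1$ and the displayed coefficients are at most $\theta^{-b}$. Using $a(\lambda_j)c_j=0$ and summing over $l<l_0$ gives $|f_i(\lambda_j)c_j|\le2\|c\|\theta/\eta$ at those other outliers. If $\lambda_i$ is not real, multiply $f_i$ by $z-\bar\lambda_i$.

Normalize the left eigenvector of $\lambda_i$ to pair to one with $v_i$. Its real part has polynomial norm, pairs with $v_i$ to $1$ or $1/2$, and annihilates every $v_j$ used above. The component of $c$ in this direction is Gaussian and independent of $f_i$. Thus w.h.p. $|f_i(\lambda_i)c_i|\ge n^{-O(1)}$ for all outliers, with an exponent independent of $\theta$.

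For a sufficiently small inverse polynomial $\theta$, the off-diagonal row sums of $[f_i(\lambda_j)c_j]$ are at most half the diagonal entries in modulus. Consequently any values $a(\lambda_i)c_i$ at the outliers can be prescribed, with $\deg a\le b+1$ and a loss $n^{O(b)}$ in norm. This loss is moderate.

We deduce that $T^j\mathcal O_h^{-1}$ is moderate for $0\le j\le h$. For $j\le b+2$ this follows from Lemma 9. For larger $j$, let $y$ be a unit row. Choose a moderate $a$ of degree at most $b+1$ such that $y_0=yT^{b+2}-\Gamma a$ annihilates the outlier eigenvectors. Then
$$yT^j=\Gamma(z^{j-b-2}a)+y_0T^{j-b-2}.$$
The polynomial in the first term has degree less than $h$, and the second term is moderate. Multiplying by $\mathcal O_h^{-1}$ proves the assertion.

Let $W$ be the last block column of $\mathcal O_h^{-1}$, so that $cT^jW=0$ for $j<h-1$ and $cT^{h-1}W=I$. The moderate matrices
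$$S=[W,TW,\dots,T^{h-1}W],\qquad L_0=-T^hW$$
give the stated form.

It remains to bound $S^{-1}$. Since $cT^h\mathcal O_h^{-1}$ is moderate, there are moderate $D_l$ with $D_0=I$ and $\sum_{l=0}^hD_lcT^{h-l}=0$. The block rows of $S^{-1}$, in reverse order, are $R_j=\sum_{l\le j}D_lcT^{j-l}$ for $0\le j<h$, as multiplication by $S$ confirms. For regular $\lambda_i$, the vector $R_jv_i$ is moderate directly. For outliers it is moderate because $R_jv_i=-\sum_{l>j}\lambda_i^{j-l}D_lc_i$. Lemma 8(a) completes the proof. ∎

### C. Closing the loop

**Proof of Theorem 2:** Scale the delay line by $\omega_j=\delta\zeta_j$ for $0\le j\le k$, with $\delta>0$ to be chosen. The design parameters are $F_1,\dots,F_k\in\mathbb R^{r\times r}$ and $L\in\mathbb R^{N\times r}$, each of norm at most one. Set
$$L_j=-L_0F_j\quad(1\le j<k),\qquad L_k=-L_0F_k+SL.$$
Using the right inverse of $\mathcal C_{k+1}(T,\tilde B)$, choose $V_0,\dots,V_k$ so that the recursion
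$$Y_0=0,\qquad Y_{j+1}=TY_j+\tilde BV_j-L_j$$
ends with $Y_{k+1}=0$. These matrices are moderate and depend continuously on the parameters. Define
$$\hat\xi=\xi-\sum_{j=1}^kY_j\omega_j,\qquad \omega_0=c\hat\xi+\sum_{j=1}^kF_j\omega_j,\qquad \tilde u=\sum_{j=0}^kV_j\omega_j.$$
By (4), this is a real static output feedback. Substitute it into (5). Up to $\delta$ times moderate linear functions of $(\hat\xi,\omega_1,\dots,\omega_k)$, we obtain
$$\hat\xi(t+1)=(T+L_0c)\hat\xi+SL\omega_k,\qquad \omega_j(t+1)=\omega_{j-1}.$$
In the coordinates $(S^{-1}\hat\xi,\omega_1,\dots,\omega_k)$, the closed loop is therefore
$$\mathcal N+\Psi+\delta E(\Psi).$$
Here $\mathcal N$ is the lower shift with $h+k$ blocks, and $E$ is continuous and moderate. The matrix $\Psi$ holds the $F_j$ in block positions $(h+1,h+j)$ and the blocks of $L$ in positions $(i,h+k)$ for $i\le h$. Thus $\Psi$ has exactly one free block on each block diagonal on or above the main one.

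We now cancel the error exactly. Every matrix can be written as $\mathcal N\Omega-\Omega\mathcal N+\Psi$, with $(\Omega,\Psi)$ given by a linear map of polynomial norm $P\ge1$. Indeed, $(\mathcal N\Omega-\Omega\mathcal N)_{ij}=\Omega_{i-1,j}-\Omega_{i,j+1}$. So one takes for $\Psi$ the sums along those block diagonals and obtains $\Omega$ by partial summation.

Consider the equation
$$\mathcal N\Omega-\Omega\mathcal N+\Psi=-\Psi\Omega-\delta E(\Psi)(I+\Omega). \tag{8}$$
Choose $\delta^{-1}=16P^2(1+\sup\|E\|)$, which is moderate. Applying the linear map to the right side of (8) sends the set $\|\Omega\|,\|\Psi\|\le1/(4P)$ continuously into itself. Brouwer's theorem gives a solution, for which
$$\mathcal N+\Psi+\delta E(\Psi)=(I+\Omega)\mathcal N(I+\Omega)^{-1}.$$

The coordinate $\zeta_*$ drives no state, so it vanishes at most one step after the others. The gain, all changes of coordinates and their inverses are moderate. The theorem follows with $J=h+k+1$. ∎

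## V. Optimal Robustness and Disturbance Attenuation

**Corollary 1.** *In the model (1), under Assumption 1, w.h.p.*
$$\gamma^*=\sigma^{-(1+o(1))\,n^2/(mp)},\qquad \mu^*=\sigma^{(1+o(1))\,n^2/(mp)}.$$
*A single gain attains both exponents. It does so even in the presence of time-varying $\Delta A(t)$ and $\Delta C(t)$ with norms up to a level $\sigma^{-(1+o(1))d}$.*

**Proof:** Take $K$ from Theorem 2. Then
$$\Sigma:=\sum_{j\ge0}\|(A+BKC)^j\|\le\sigma^{(1+o(1))d}.$$
Suppose that $\gamma$, $\|\Delta A(t)\|$ and $\|BK\|\,\|\Delta C(t)\|$ are each at most $1/(6\Sigma)$. Since $BK$ is moderate, this allows uncertainties of the stated size.

The total perturbation of the closed loop at time $t$ is at most $\|x(t)\|/(2\Sigma)$. Young's convolution inequality, applied on finite horizons, gives
$$\|x\|_{\ell_2}\le2\Sigma\big(\|x(0)\|+\|w\|_{\ell_2}\big).$$
This proves global asymptotic stability and the attenuation bound.

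Conversely, Theorem 1(i) bounds $\gamma^*$. A gain with $H_\infty$ level $\mu$ admits every $\gamma<1/\mu$ by the small-gain theorem, so $\mu^*\ge1/\gamma^*$. ∎

**Remark 2.** On these plants, the two objectives optimized in [1] do not compete at the level of the leading exponent.

## VI. Illustrative Example

Let $n=s^5$ and $m=p=s^3$ for an integer $s$. Let $A_0=\sigma Q$, where $Qe_i=e_{i+1}$ with indices modulo $n$. Assumption 1 holds with $\beta=1/5$. Place a sensor at every node whose index is a multiple of $s^2$, and an actuator at the next node.

For the nominal plant, $K=-\sigma I$ cuts the ring into chains of length $s^2$. The argument of Corollary 1 shows that this gain admits
$$\gamma=\tfrac12(\sigma-1)\,\sigma^{-s^2}.$$
Now perturb the three matrices as in (1), with any fixed $\kappa\ge2$, and redesign the gain with full knowledge of the perturbation. By Corollary 1, w.h.p.
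$$\gamma^*=\sigma^{-(1+o(1))s^4}.$$
The exponent has been squared. The example also shows that Theorem 1 is false without the perturbation.

## VII. Conclusions

For randomly perturbed expanding plants with $m,p\le n^{1-\beta}$, static output feedback admits a Lipschitz constant of at most $\sigma^{-(1-o(1))n^2/(mp)}$. Under Assumption 1 this exponent is exact, and one real deadbeat gain attains it together with the optimal $H_\infty$ exponent.

The results are asymptotic, and the lower-order terms have not been optimized. Sharpness is not claimed for the other spectra covered by Theorem 1.
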